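# A Short Proof of Strong Pointwise Consistency of the Kernel Regression Estimate under Moment Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cui and Wei proved that, for independent and identically distributed data, the Nadaraya-Watson estimate converges almost surely at almost every design point. Their two theorems assume a moment of order $p>1$ or an exponential moment of the response, a matching condition on the bandwidth, and a kernel comparable to a decreasing radial function, which need not be integrable. We give one short proof of both theorems under the original hypotheses. The problem is reduced to the sign of a single sum, which is determined by a one-sided lemma on its mean and one exponential bound. Beyond basic measure theory and probability, only the Lebesgue-Besicovitch differentiation theorem is used.

**Keywords:** Nadaraya-Watson Estimate; Strong Pointwise Consistency; Differentiation of Measures

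## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent and identically distributed in $R^d\times R$, that $E|Y|<\infty$, and that $X$ has law $\mu$. The kernel estimate of $m(x)=E(Y\mid X=x)$, due to Nadaraya ([1]) and Watson ([2]), is

$$m_n(x)=\frac{\sum_{i=1}^n Y_i\,K((X_i-x)/h)}{\sum_{i=1}^n K((X_i-x)/h)},\tag{1.1}$$

with the convention $0/0=0$. Fix either the $l_2$ or the $l_\infty$ norm, and write $I(\cdot)$ for an indicator. The kernel $K$ is a Borel function satisfying

$$c_1H(\|u\|)\le K(u)\le c_2H(\|u\|)\tag{1.2}$$

and

$$K(u)\ge c_0\,I(\|u\|\le r)\tag{1.3}$$

for some $c_0,c_1,c_2,r>0$. Here $H:[0,\infty)\to[0,\infty)$ is bounded and nonincreasing, and

$$s^dH(s)\to0\quad\text{as } s\to\infty.\tag{1.4}$$

The bandwidth is a sequence of positive numbers with

$$h=h(n)\to0\quad\text{as } n\to\infty.\tag{1.5}$$

We are concerned with almost sure convergence of $m_n(x)$ at $\mu$-almost every $x$, when $\mu$ is arbitrary. For kernels comparable to the indicator of a ball, Devroye ([3]) proved it for bounded $Y$, and Zhao and Fang ([4]) for $Y$ with a moment of order $p>1$, each under a suitable bandwidth condition. Greblicki, Krzyżak and Pawlak ([5]) treated the larger class (1.2)-(1.4) for bounded $Y$. Kozek, Leslie and Schuster ([6]) studied which further assumptions suffice when $Y$ is merely integrable. Cui and Wei ([7]) obtained the following two theorems, which combine the kernels of [5] with unbounded responses. (The factor $Y_j$ in the denominator of their formula (1.1) is a misprint; their proof concerns the estimate above.)

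**Theorem 1.1** Let (1.2)-(1.5) hold. If, for some $p>1$, we have $E|Y|^p<\infty$ and

$$nh^d/(n^{1/p}\log n)\to\infty,\tag{1.6}$$

then

$$m_n(x)\to m(x)\quad\text{a.s., for $\mu$-almost every }x\in R^d.\tag{1.7}$$

**Theorem 1.2** Let (1.2)-(1.5) hold. If, for some $t>0$ and $\lambda>0$, we have $E\exp(t|Y|^\lambda)<\infty$ and

$$nh^d/(\log n)^{1+1/\lambda}\to\infty,\tag{1.8}$$

then (1.7) holds.

The proof in [7] rests on three lemmas drawn from [3] and [5]: a lower bound for the mass of small balls, a convergence theorem for kernel averages, and a strong law for the denominator of (1.1). It then splits the error into two sums. Each sum is truncated in two ways and estimated by Schwarz's inequality and an exponential bound.

Our contribution is a proof that uses none of the three lemmas and does not split the error. To show that $m_n(x)<a$, it is enough to show that

$$\sum_{i=1}^n(Y_i-a)K((X_i-x)/h)<0.$$

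The denominator therefore needs no separate study, and nothing has to be centered. For the mean of this sum we need only a negative upper bound of order $nh^d$. We obtain both its sign and its order by differentiating once, with respect to the sum of $\mu$ and Lebesgue measure. The ideas borrowed from earlier work are listed in Section 3.

## 2. Proof of the Theorems

Multiplying $K$ by a positive constant does not change $m_n$, so we assume $0\le K\le1$. "For a.e. $x$" always refers to $\mu$, and $\operatorname{vol}$ is Lebesgue measure. Given $x$, put

$$S_s=\{u:\|u-x\|\le s\},\qquad K_h(u)=K((u-x)/h),\qquad H_h(u)=H(\|u-x\|/h).$$

We use the Lebesgue-Besicovitch differentiation theorem in its textbook form: if $\nu$ is a Borel measure on $R^d$ that is finite on bounded sets, and $\varphi$ is $\nu$-integrable, then

$$\lim_{s\downarrow0}\frac1{\nu(S_s)}\int_{S_s}\varphi\,d\nu=\varphi(x)\quad\text{for $\nu$-almost every }x.\tag{2.1}$$

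See [8, Section 1.7] for the $l_2$ norm and [9, Chapter 10] for the $l_\infty$ norm.

**Lemma 2.1** Let (1.2)-(1.4) hold and let $f$ be $\mu$-integrable. For a.e. $x$ with $f(x)<0$, there is $\eta>0$ such that

$$\int fK_h\,d\mu\le-\eta h^d\quad\text{for all sufficiently small }h>0.$$

**Proof.** Put $g=c_2f^+-c_1f^-$. Then $g$ has the same sign as $f$, and $fK_h\le gH_h$ by (1.2). So it suffices to bound $\int gH_h\,d\mu$.

Let $\nu=\mu+\operatorname{vol}$ and $\rho=d\mu/d\nu$. Note that $\rho>0$ $\mu$-almost everywhere and that $\nu$-null sets are $\mu$-null. Apply (2.1) to $\varphi=g\rho$. For a.e. $x$ with $f(x)<0$ the limit is negative, so there are $\alpha,\delta>0$ such that

$$\int_S g\,d\mu\le-\alpha\,\nu(S)\le-\alpha\operatorname{vol}(S)\tag{2.2}$$

whenever $S=S_s$ with $0<s\le\delta$. By taking monotone limits of sets, (2.2) also holds for the corresponding open balls and for $\{x\}$.

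Since $H$ is nonincreasing, each level set $\{u\in S_\delta:H_h(u)>y\}$ is one of these sets or is empty. Apply (2.2) to it and integrate over $y>0$. By Fubini's theorem, for $h\le\delta/r$,

$$\int_{S_\delta}gH_h\,d\mu\le-\alpha\int_{S_\delta}H_h(u)\,du\le-\alpha H(r)\operatorname{vol}(S_{rh})=-\alpha H(r)\operatorname{vol}(S_r)\,h^d.$$

Here $H(r)\ge c_0/c_2>0$ by (1.2) and (1.3). The integral of $gH_h$ outside $S_\delta$ is at most $H(\delta/h)\int|g|\,d\mu$, which is $o(h^d)$ by (1.4). Adding the two bounds proves the lemma. $\square$

**Proof of Theorems 1.1 and 1.2.** Take $b_n=n^{1/p}$ for Theorem 1.1 and $b_n=(t^{-1}\log n)^{1/\lambda}$ for Theorem 1.2. In both cases

$$b_n\uparrow\infty,\qquad \frac{nh^d}{b_n\log n}\to\infty,\qquad \sum_nP(|Y_n|>b_n)<\infty,\tag{2.3}$$

the series being at most $E|Y|^p$ or $E\exp(t|Y|^\lambda)$, respectively. By the Borel-Cantelli lemma, a.s. only finitely many $i$ have $|Y_i|>b_i$. Since $b_n\uparrow\infty$,

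$$\max_{i\le n}|Y_i|\le b_n\quad\text{for all large } n,\text{ a.s.}\tag{2.4}$$

Fix a rational number $a$. We claim that, for a.e. $x$ with $m(x)<a$,

$$\sum_{i=1}^n(Y_i-a)K_h(X_i)<0\quad\text{for all large } n,\text{ a.s.}\tag{2.5}$$

Write $V=Y-a$ and $W_k=V+\min(|V|,V^2/k)$ for $k=1,2,\dots$. Then $|W_k|\le2|V|$ and $W_k\to V$, so conditional dominated convergence gives

$$f_k(x):=E(W_k\mid X=x)\to m(x)-a\quad\text{for a.e. }x.$$

Apply Lemma 2.1 to each $f_k$. For a.e. $x$ with $m(x)<a$, some $f_k(x)$ is negative, and we obtain $k$ and $\eta>0$ such that

$$E[W_kK_h(X)]=\int f_kK_h\,d\mu\le-\eta h^d\quad\text{for all large }n.\tag{2.6}$$

Fix such $x$, $k$ and $\eta$, and put

$$Z_{ni}=(Y_i-a)K_h(X_i)/(2b_n).$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, and $z+|z|\ge0$ always, every real $z$ satisfies

$$e^zI(|z|\le1)\le1+z+\min(|z|,z^2).\tag{2.7}$$

If $z=\theta V$ with $0\le\theta\le1/k$, the right side is at most $1+\theta W_k$. Once $2b_n\ge k$, we may take $\theta=K_h(X)/(2b_n)$. Hence (2.6) gives, for all large $n$,

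$$E\big[e^{Z_{ni}}I(|Z_{ni}|\le1)\big]\le1-\frac{\eta h^d}{2b_n}.$$

By independence and (2.3), for all large $n$,

$$P\Big(\sum_{i=1}^nZ_{ni}\ge0,\ \max_{i\le n}|Z_{ni}|\le1\Big)\le E\prod_{i=1}^ne^{Z_{ni}}I(|Z_{ni}|\le1)\le\exp\Big(-\frac{\eta\,nh^d}{2b_n}\Big)\le n^{-2}.$$

By the Borel-Cantelli lemma, a.s. only finitely many of these events occur. On the other hand, (2.4) shows that a.s.

$$\max_{i\le n}|Z_{ni}|\le\frac{b_n+|a|}{2b_n}\le1\quad\text{for all large }n.$$

This proves (2.5).

The strict inequality in (2.5) forces $\sum_{i\le n}K_h(X_i)>0$, and dividing by this sum gives $m_n(x)<a$. Letting $a$ range over the rationals, we get

$$\limsup_{n\to\infty}m_n(x)\le m(x)\quad\text{a.s., for a.e. }x.$$

The same conclusion for $-Y$ reads $\liminf_n m_n(x)\ge m(x)$ a.s., for a.e. $x$. This proves (1.7) in both theorems. $\square$

## 3. Acknowledgements

The theorems and the levels $b_n$ are those of Cui and Wei ([7]), who also pass from an upper to a lower bound by changing signs. Inequality (2.7) is a variant of the bound $e^z\le1+z+|z|^b$ ($z\le1$, $1<b\le2$) that they use. Integrating over the level sets of $H$, and discarding distant points by (1.4), follows Greblicki, Krzyżak and Pawlak ([5]). Locating an estimate by the sign of its estimating equation is the classical argument for monotone M-estimates; see Huber ([10]). Restricting an exponential bound to the event that no summand is large is familiar from Fuk and Nagaev ([11]). Taking densities with respect to a sum of two measures is a standard device of measure theory.
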